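# Steiner Networks with Parallel Edges and Large Requirements: An Asymptotic Scheme and the Prize-Collecting Threshold

Claude

*Autonomous unpublished manuscript*

In the Steiner Network problem with parallel edges, we buy copies of the edges of a graph so that given node pairs are joined by prescribed numbers of edge-disjoint paths. For arbitrary pairwise requirements, the best ratio known that is independent of the graph size was 2, however large the requirements. For the prize-collecting version with all-or-nothing submodular penalties it was 2.54.

In this article, we show that for every $\varepsilon>0$ one can compute a network whose cost is at most $1+\varepsilon$ times the value of the cut relaxation, plus $\mathrm{poly}(1/\varepsilon)$ times the cost of a Steiner forest. If every pair requires at least $r$ paths, this gives the ratio $1+O(r^{-1/3}\log r)$, with no dependence on the graph or on the spread of the requirements. For the prize-collecting version we obtain the ratio $e/(e-1)+O(r^{-1/3}\log r)$, and we prove that $e/(e-1)$ cannot be beaten with subexponentially many value queries. The algorithms need parallel edges, and they improve the earlier ratios only when $r$ exceeds an absolute constant.

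**Key Words and Phrases:** Steiner network, prize-collecting, edge-connectivity, integrality gap, submodular penalties

## 1. INTRODUCTION

The Steiner Network problem asks for a cheapest network that meets given pairwise edge-connectivity requirements. Jain [2001] gave a 2-approximation algorithm for it. In the prize-collecting version, a requirement may be abandoned at a penalty. Nagarajan et al. [2008] obtained the ratio 2.54 for penalties that are linear in the number of missing paths. Hajiaghayi et al. [2012] obtained the same ratio for submodular all-or-nothing penalties. They showed that an LP-based ratio $\rho$ without penalties yields the ratio $(1-e^{-1/\rho})^{-1}$ with penalties, and they substituted $\rho=2$. Better ratios are known for unit requirements, namely 2 with penalties [Ahmadi et al. 2024] and slightly less than 2 without them [Ahmadi et al. 2025].

When a requirement models bandwidth, it is typically large, and a link can be installed many times. This version with parallel edges was studied by Goemans and Bertsimas [1993], and it is the setting of the results of Nagarajan et al. on submodular penalties. One expects rounding to become cheap as the requirements grow. This was known in two cases.

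- If every cut has requirement at least $r$, randomized rounding gives the ratio $1+O(\sqrt{(\log n)/r}+(\log n)/r)$ on $n$ nodes [Karger 1999]. This helps only if $r$ grows with $n$.
- If all pairs of nodes have the *same* requirement $r$, the dependence on $n$ can be removed. Karlin et al. [2022] obtained $1+O(1/\sqrt r)$. Hershkowitz et al. [2024] obtained $1+O(1/r)$, as conjectured by Pritchard [2010], and proved that this order is optimal unless P = NP. Nutov and Cohen [2025] and Kumar and Swamy [2025] improved the constant.

The algorithms of the second group rely on uniformity. For arbitrary requirements, we know of no earlier ratio below 2 that holds for all $n$ once $r$ exceeds a constant.

In this article, we prove that the ratio tends to 1 for arbitrary pairs and arbitrary large requirements. We then determine how much of the constant 2.54 is caused by the penalties themselves. For large requirements, the best possible ratio is exactly $e/(e-1)\approx1.582$ in the limit.

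### 1.1. Problems We Consider

For a nonnegative vector $x$ on the edges, let $\lambda_x(u,v)$ be the minimum of $x(\delta(S))$ over the sets $S$ that separate $u$ from $v$. A *network* is a nonnegative integral vector on the edges.

**Steiner Network with Parallel Edges (Multi-SN):**

*Instance:* A connected graph $G=(V,E)$ on $n$ nodes with rational costs $c_e\ge0$, and pairs $\{u_i,v_i\}$ with integer requirements $r_i\ge1$, for $i\in K=\{1,\dots,k\}$.

*Objective:* Find a network $z$ of minimum cost $c(z)$ with $\lambda_z(u_i,v_i)\ge r_i$ for all $i$.

**All-or-Nothing Prize-Collecting Multi-SN (PC-Multi-SN):**

*Instance:* As above, together with a monotone submodular function $\pi:2^K\to\mathbb Q_+$ with $\pi(\emptyset)=0$, given by a value oracle.

*Objective:* Find a network $z$ that minimizes $c(z)+\pi(\mathtt{unsat}(z))$, where $\mathtt{unsat}(z)=\{i:\lambda_z(u_i,v_i)<r_i\}$.

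Requirements are encoded in binary, and $r=\min_i r_i$ is the *smallest* one. The nodes of the pairs are the *terminals*, and the *demand graph* has the pairs as its edges. The cut relaxation of Multi-SN is

$$\min\{c(x)\mid x\ge0,\ \ x(\delta(S))\ge r_i\ \text{ for all } i \text{ and all } S \text{ that separate } u_i \text{ from } v_i\}.\tag{1}$$

Let $\mathsf{lp}$ be its value, and let $\mathsf{sf}$ be its value when every $r_i$ is replaced by 1. Thus $\mathsf{sf}$ is at most the cost of a Steiner forest for the pairs, and $\mathsf{sf}\le\mathsf{lp}/r$. Logarithms are to base 2.

### 1.2. Our Results

Our main result bounds the loss in rounding (1) by a small fraction of $\mathsf{lp}$, plus a term that does not depend on the requirements.

**THEOREM 1.1.** *For $0<\varepsilon\le1/2$, a deterministic polynomial-time algorithm finds a solution to* Multi-SN *of cost at most*

$$(1+\varepsilon)\,\mathsf{lp}+O\big(\varepsilon^{-2}\log^3(1/\varepsilon)\big)\,\mathsf{sf}.$$

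*If the demand graph is connected, the second term can be replaced by $O(\varepsilon^{-1}\log^2(1/\varepsilon))\,\mathsf{sf}$. In that case one can also achieve cost $\mathsf{lp}+O(\log n)\,\mathsf{sf}$.*

For large $r$, take $\varepsilon=r^{-1/3}\log r$, or $\varepsilon=r^{-1/2}\log r$ in the connected case. Since $\mathsf{sf}\le\mathsf{lp}/r$, we obtain:

**COROLLARY 1.2.** *For $r\ge2$,* Multi-SN *admits the ratio $1+O(r^{-1/3}\log r)$ relative to LP (1). If the demand graph is connected, as it is for rooted requirements, the ratio is $1+O(\min\{r^{-1/2}\log r,\ r^{-1}\log n\})$.*

The next two statements give the threshold of the prize-collecting problem as $r\to\infty$.

**COROLLARY 1.3.** *For $r\ge2$,* PC-Multi-SN *admits the ratio $\frac e{e-1}+O(r^{-1/3}\log r)$. If instead pair $i$ pays a given price $\pi_i\ge 0$ for each of its missing paths, the ratio is $1+O(r^{-1/4}\log r)$.*

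**THEOREM 1.4.** *Fix $\delta>0$ and $r_0\ge1$. No randomized algorithm that makes $2^{o(k)}$ value queries has expected ratio $\frac e{e-1}-\delta$ for* PC-Multi-SN*. This holds even for unit costs, a connected demand graph, and $r\ge r_0$.*

We have not optimized constants. We obtain no better ratio for small $r$, nor for the model in which each edge can be bought only once. The gap between our rates and the lower bound $1+\Omega(1/r)$ remains open.

The proofs draw on several earlier ideas. Section 3.1 adapts the grouping of Karmarkar and Karp [1982] for bin packing. Section 3.2 is in the spirit of the potential arguments for light spanners [Chechik and Wulff-Nilsen 2018; Borradaile et al. 2017]. Section 4 grows moats from budgets, as in the clustering of Bateni et al. [2011]. Section 5.1 uses the threshold rounding of Hajiaghayi et al. [2012]. Section 5.2 combines a variant of the diamond graphs of Imase and Waxman [1991] with the hidden-set functions of Svitkina and Fleischer [2011].

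## 2. ROUNDING THE CUT RELAXATION

We pass to the metric closure of $G$ and identify nodes at distance zero. So $G$ is complete and $c$ is a metric. A vector is *feasible* if it satisfies the constraints of (1). We use three operations.

*Rerouting.* Moving weight from an edge $uv$ onto a $uv$-walk decreases no cut.

*Splitting off.* Let $x\ge0$ be rational and let $W\subseteq V$. There is a family of weighted paths, with ends outside $W$, inner nodes in $W$, and total load at most $x$, with the following property. Replacing each path by the edge between its ends gives a vector on $V\setminus W$ that preserves $\lambda_x(u,v)$ for all $u,v\notin W$. To see this, scale $x$ to a multigraph with even multiplicities, and apply repeatedly the theorem of Mader [1978] that the edges at a node of an Eulerian graph can be split off without changing the connectivity between any two other nodes. In particular, (1) has an optimal solution that uses only edges between terminals.

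*Subdividing.* We may add a node $s$ inside an edge $ab$ and extend $c$ by shortest paths. A feasible network for the larger metric gives one of no greater cost for the old metric. Indeed, reroute every edge at $s$ through $a$ or $b$. Then replace the resulting $i$ copies of $as$ and $j$ copies of $sb$ by $\min\{i,j\}$ copies of $ab$.

We also need the sparsity of basic solutions.

**LEMMA 2.1.** *Let $w,x\ge0$ be rational with $w+x$ feasible, and let $U$ be the set of ends of the edges in $\operatorname{supp}(x)$. We can compute $x'\ge0$ with $\operatorname{supp}(x')\subseteq\operatorname{supp}(x)$ such that $w+x'$ is feasible, $c(x')\le c(x)$, and $|\operatorname{supp}(x')|\le2|U|$.*

PROOF. Let $f(S)$ be the largest requirement across $S$, minus $w(\delta(S))$. This function is weakly supermodular. Take a basic optimal solution $x'$ of the LP that covers $f$ by the edges of $\operatorname{supp}(x)$. By the uncrossing lemma of Jain [2001], there is a laminar family of $|\operatorname{supp}(x')|$ tight sets whose cuts are linearly independent on $\operatorname{supp}(x')$. Their intersections with $U$ are distinct, nonempty and laminar. So there are at most $2|U|$ of them. □

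All LPs that we solve have 0/1 constraint matrices and are separated by minimum cuts. Each solve adds polynomially many bits to a common denominator, so polynomially many solves take polynomial time.

### 2.1. Why Are Parallel Edges Needed, and What Is the Difficulty?

Without parallel edges, the integrality gap does not tend to 1. Take three terminals with pairwise requirement $r$, and $r$ disjoint triangles of unit-cost edges. Join the $i$th corner of every triangle to the $i$th terminal by a free edge. Putting $1/2$ on the triangle edges is feasible and costs $3r/2$. If each edge can be used only once, every corner must meet a chosen triangle edge, and this costs $2r$.

With parallel edges, Lemma 2.1 leaves at most $2n$ fractional edges, but these may carry most of the cost. We will move their ends along a cheap tree so that fewer nodes are involved, and then solve the LP again. The difficulty is that edges of many different lengths may each need their own copies of the tree. We show that an edge either runs almost along the tree, or allows us to shorten the tree.

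### 2.2. Two Lemmas That Imply Theorem 1.1

From now on, $\varepsilon=2^{-h}$ with an integer $h\ge4$.

**LEMMA 2.2.** *Given a tree $T$ that contains all terminals, we can compute*

*(a) a feasible network of cost at most $(1+O(\varepsilon))\,\mathsf{lp}+O(h^2/\varepsilon)\,c(T)$, and*

*(b) a feasible network of cost at most $\mathsf{lp}+O(\log n)\,c(T)$.*

**LEMMA 2.3.** *Given $\varphi\ge1$, we can compute disjoint trees $T_1,\dots,T_g$ such that each pair lies in one of them and*

$$\sum_jc(T_j)\le2\,\mathsf{sf}+2\,\mathsf{lp}/\varphi,\qquad\sum_j\mathsf{lp}_j\le(1+2\varepsilon)\,\mathsf{lp}+O(h\varphi)\,\mathsf{sf},$$

*where $\mathsf{lp}_j$ is the value of (1) for the pairs in $T_j$.*

PROOF OF THEOREM 1.1. The primal-dual algorithm [Agrawal et al. 1995; Goemans and Williamson 1995] finds a Steiner forest $F$ with $c(F)\le2\,\mathsf{sf}$. If the demand graph is connected, $F$ is a tree and Lemma 2.2 applies directly. Otherwise apply Lemma 2.3 with $\varphi=h^2/\varepsilon^2$, and apply Lemma 2.2(a) to the pairs of each tree. The total cost is at most

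$$(1+O(\varepsilon))\big(\mathsf{lp}+O(h\varphi)\,\mathsf{sf}\big)+O(h^2/\varepsilon)\big(\mathsf{sf}+\mathsf{lp}/\varphi\big)=(1+O(\varepsilon))\,\mathsf{lp}+O(h^3/\varepsilon^2)\,\mathsf{sf}.$$

Rescaling $\varepsilon$ completes the proof. □

## 3. PROOF OF LEMMA 2.2

### 3.1. Halving the Fractional Weight

**LEMMA 3.1.** *Let $w+x$ be feasible, with $w,x\ge0$, and let $m=\sum_ex_e$. Suppose that the ends of the edges in $\operatorname{supp}(x)$ lie on $p\ge1$ given node-disjoint paths of total cost $\Lambda$. Suppose also that whenever an edge of $\operatorname{supp}(x)$ joins two of the paths, possibly equal, any two nodes on these paths are at distance at most $M$. Then we can compute a network $z$ such that $w+z$ is feasible and*

$$c(z)\le c(x)+16\Lambda\lceil\log(1+m/p)\rceil+5pM.$$

PROOF. We repeat the following round. Sweep each path and cut it into groups of consecutive nodes, closing a group as soon as the total $x$-degree of its nodes reaches 8. The last group of a path may stay below 8. The last node of a group is its *center*. There are at most $m/4+p$ centers.

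Reroute each edge $ab$ along the path from $a$ to its center, then directly to the center of $b$, and then along the path to $b$. The nodes of a group other than its center have total degree less than 8. So each path edge receives load less than 8, and we cover this load by buying 8 copies of every path. By the triangle inequality, the vector that remains on the centers costs at most $c(x)+8\Lambda$.

Apply Lemma 2.1 to this vector, with all purchases added to $w$. Buy the integer parts of the result, and let its fractional parts be the new $x$. The round raises the total cost by at most $16\Lambda$.

The new support has at most $m/2+2p$ edges, each of value less than 1. By induction, after $t\ge1$ rounds the support has at most $4p+m/2^t$ edges, where $m$ is the initial weight. After $\lceil\log(1+m/p)\rceil$ rounds, at most $5p$ edges remain. Each joins the same paths as some initial edge, so it costs at most $M$. Round these edges up. □

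Part (b) of Lemma 2.2 follows. Take an optimal solution on the terminals, apply Lemma 2.1, and buy the integer parts. This leaves $m\le2n$. Apply Lemma 3.1 to a single path through the nodes of $T$, with $\Lambda\le2c(T)$ and $M=c(T)$.

### 3.2. A Light Backbone

The *scale* of an edge $e$ is the power of two $D$ with $D/2<c_e\le D$.

**LEMMA 3.2.** *Let $J$ be a set of edges between nodes of $T$. After subdividing edges, we can compute a multigraph $B$ and, for each scale $D$ that occurs in $J$, a family $\mathcal P_D$ of $p_D\ge1$ node-disjoint paths, each of cost at most $D$, with the following properties.*

*(i) Both $c(B)$ and $\sum_DDp_D$ are $O(h/\varepsilon)\,c(T)$.*

*(ii) Every $e=uv\in J$ of scale $D$ has a $uv$-walk of cost at most $c_e+29\varepsilon D$ that consists of edges of $B$ and at most one further edge. The further edge costs at most $2D$ and has both ends on paths of $\mathcal P_D$.*

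PROOF. Divide the scales into $h$ families according to $\log D \bmod h$. We treat each family separately, and let $B$ be the union of the $h$ resulting graphs. Within a family, consecutive scales differ by a factor of at least $1/\varepsilon$.

Start with $B=T$. We run one *phase* for each scale of the family that occurs in $J$, in increasing order. Throughout, we maintain a current tree contained in $B$, which is initially $T$. We regard edges as line segments and subdivide them wherever needed.

The phase of scale $D$ will leave every point of the old tree within distance $5D$ of the new tree, measured in $B$. So when the phase of scale $D$ starts, every node of $T$ is within distance $5D(\varepsilon+\varepsilon^2+\cdots)\le6\varepsilon D$ of the current tree, measured in $B$.

Fix a phase. Let $D$ be its scale and $Y$ the current tree at its start, and let $d_Y$ denote distance in $Y$. For $e=uv\in J$ of scale $D$, let $u',v'$ be nodes of $Y$ nearest to $u,v$ in $B$. Then $c(u'v')\le c_e+12\varepsilon D\le2D$. Call $u'v'$ a *shortcut* if

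$$d_Y(u',v')>c(u'v')+5\varepsilon D.\tag{2}$$

The walk for $e$ goes from $u$ to $u'$ in $B$, then to $v'$, and then to $v$ in $B$. Its middle part is the edge $u'v'$ if this edge is a shortcut, and the path in $Y$ otherwise. In both cases the walk costs at most $c_e+29\varepsilon D$. It remains to cover the ends of the shortcuts by few paths, and to construct the next tree.

*Pruning.* Root $Y$ at any node. The *core* $C$ consists of the root and all points of $Y$ below which there is total length at least $D$. It is a subtree. The components of $Y\setminus C$ are the *twigs*, and each has length at most $D$. Let $\Delta$ be their total length. The *foot* of a point of $Y$ is the nearest point of $C$ in $Y$.

Mark the root, the leaves and branch points of $C$, and the foot of every twig of length at least $\varepsilon D$. A non-root leaf of $C$ carries twigs of total length at least $D$. So there are at most $\Delta/D$ such leaves and at most $\Delta/D$ branch points. The number of marks is therefore at most $1+2\Delta/(\varepsilon D)$. A point whose foot is unmarked is within distance $\varepsilon D$ of that foot.

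*Exchanges.* Let $Y'=C$. We modify $Y'$ by adding *chords* with marked ends, and by deleting the interiors of paths of $C$ that have marked ends and length at most $8D$. A marked point is never deleted.

Suppose that some shortcut $u'v'$ has an end $u'$ whose foot $a$ is at distance more than $8D$ in $C$ from every mark. Let $N$ be the set of points of $C$ within distance $8D$ of $a$ in $C$. Since $N$ contains no mark, it is a path of length $16D$ with midpoint $a$ and without branch points. No chord ends in $N$. No deleted path meets $N$, since such a path would have an end in $N$ or would contain $N$. Thus $N$ is intact in $Y'$.

Let $b$ be the foot of $v'$. If $b$ has been deleted, let $b^*$ be the nearer end of its deleted path. Otherwise let $b^*=b$. Then

$$\ell:=c(ab^*)+\varepsilon D\le(\varepsilon D+2D+D+4D)+\varepsilon D<8D.$$

We claim that the $ab^*$-path in $Y'$ has length more than $\ell$.

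- If $b^*\notin N$, the path contains one half of $N$, which has length $8D$.
- If $b^*\in N$, then $b^*$ is unmarked. So $b^*=b$, and $v'$ is within distance $\varepsilon D$ of $b$. The path is the same in $Y'$ as in $Y$, and by (2) its length is at least
$$d_Y(u',v')-2\varepsilon D>c(u'v')+3\varepsilon D\ge c(ab)+\varepsilon D=\ell.$$

Add the chord $ab^*$ to $Y'$ and to $B$. From $Y'$, delete the interior of the initial segment of length $\ell$ of that path. This segment lies in $N$, so $Y'$ remains a tree, and its length drops by exactly $\varepsilon D$. Mark $b^*$ and both ends of the segment.

Repeat this as long as possible, and let $q$ be the number of exchanges. Each end of a shortcut causes at most one exchange, since its foot becomes marked. The final $Y'$ is the new current tree. Every point of $Y$ is within distance $D$ of $C$, and every point of $C$ is within distance $4D$ of $Y'$, as promised.

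In this phase the length of the current tree drops by $\Delta_D=\Delta+q\varepsilon D$. The chords cost at most $8Dq\le8\Delta_D/\varepsilon$. The final number of marks is $\mu\le1+3\Delta_D/(\varepsilon D)$.

*The paths.* Let $R\subseteq Y$ consist of the points of $C$ within distance $8D$ of a mark in $C$, together with the twigs attached to these points. Since no exchange is possible, $R$ contains both ends of every shortcut. The marks cut $C$ into $\mu-1$ paths, and each contributes length at most $16D$ to $R$. So $R$ is a forest with at most $\mu$ components and length at most $16D\mu+\Delta$.

Turn each component into a path through its nodes, at most doubling its length. Cut these paths into node-disjoint pieces of cost at most $D$. The pieces form $\mathcal P_D$, and

$$p_D\le\mu+2(16D\mu+\Delta)/D\le33+100\,\Delta_D/(\varepsilon D).$$

*Summing up.* The drops $\Delta_D$ in one family sum to at most $c(T)$. Hence $c(B)\le h(1+8/\varepsilon)\,c(T)$. Every edge of $J$ costs at most $c(T)$, so the scales that occur sum to at most $4c(T)$. Hence $\sum_DDp_D\le(132+100h/\varepsilon)\,c(T)$.

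There are at most $|J|$ phases and at most $2|J|$ exchanges in total. Pruning adds at most one node per leaf and does not increase the number of leaves. An exchange adds one node and at most two leaves. So the construction takes polynomial time. □

### 3.3. Putting the Pieces Together

Let $x$ be an optimal solution to (1) on the terminals, and apply Lemma 3.2 with $J=\operatorname{supp}(x)$. Reroute every edge along its walk. Since $D<2c_e$ for an edge $e$ of scale $D$, the result costs at most $(1+58\varepsilon)\,\mathsf{lp}$. Write it as $y+\sum_Dx_D$, where $y$ is supported on $B$ and $x_D$ consists of the further edges used for scale $D$. The total weight $m_D$ of $x_D$ satisfies $\sum_DDm_D\le2\,\mathsf{lp}$.

Round $y$ up, at an extra cost of at most $c(B)$. Then apply Lemma 3.1 to each $x_D$ in turn, letting $w$ be the rest of the current solution. We may take $\Lambda\le Dp_D$ and $M=4D$. For $\alpha\ge0$ we have

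$$\lceil\log(1+\alpha)\rceil\le1+h+\log(1+\varepsilon\alpha)\le1+h+2\varepsilon\alpha.$$

So scale $D$ adds at most $(16h+36)Dp_D+32\varepsilon Dm_D$ to the cost. By Lemma 3.2(i), the final network costs at most $(1+122\varepsilon)\,\mathsf{lp}+O(h^2/\varepsilon)\,c(T)$. Undoing the subdivisions completes the proof of Lemma 2.2. □

## 4. PROOF OF LEMMA 2.3

Let $F$ be a Steiner forest with $c(F)\le2\,\mathsf{sf}$ in which every tree contains a pair. We call its trees *components*, and we discard the nodes outside $F$. For a union $S$ of components, let $\mathsf{lp}(S)$ be the value of (1) for the pairs in $S$.

The next statement shows that a set with a light boundary can be solved separately at a small loss. It is used only in the analysis.

**LEMMA 4.1.** *Let $V'$ be a union of components, and let $x$ be a rational vector on $V'$ that is feasible for the pairs in $V'$. Let $S\subseteq V'$ be a union of components of total cost $\sigma$, with $x(\delta(S))\le\varphi$. Then there are $\Delta\ge0$ and a vector $x'$ on $V'\setminus S$, feasible for the pairs in $V'\setminus S$, such that:*

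*(i) $\mathsf{lp}(S)\le(1+2\varepsilon)\Delta+2\varphi\sigma$;*

*(ii) $c(x')\le c(x)-\Delta+(h+\frac12)\varphi\sigma$;*

*(iii) $x'(\delta(U\setminus S))\le x(\delta(U))$ for every $U\subseteq V'$ that contains $S$ or is disjoint from $S$.*

PROOF. *Growing moats.* We grow clusters inside $S$ in $h$ consecutive stages. The initial clusters are the components in $S$. At the start of each stage, every component $A$ receives a budget $c(A)$.

During stage $t$, each cluster $Q$ that contains a component with unspent budget raises a variable $y^t_Q$ at unit rate, and charges the increase to one such component. For every edge $e$ with both ends in $S$, we maintain

$$\sum_t\ \sum_{Q:\,e\in\delta(Q)}y^t_Q\le c_e.\tag{3}$$

When (3) becomes tight for an edge between two clusters, we merge them along that edge. The stage ends when all budgets are spent, so $\sum_Qy^t_Q=\sigma$. The clusters at the end of stage $t$ are the *$t$-regions*.

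Within an $h$-region $R$, the components and the merging edges form a tree in which every cluster is connected. A path in this tree crosses the boundary of each cluster at most twice. Since merging edges are tight, the merging edges on the path cost at most $2\sum_t\sum_{Q\subseteq R}y^t_Q$. So the diameters of the $h$-regions sum to at most $(2h+1)\sigma$.

*The outside pairs.* Contract each $h$-region to a node, and split off these nodes. Let $x'$ be the resulting vector on $V'\setminus S$. It is feasible for the outside pairs, and (iii) holds because the paths that define it have total load at most $x$.

Each of these paths that enters $S$ uses two edges of $\delta(S)$. So the paths that enter $S$ have total weight at most $\varphi/2$. Let $f$ be their load on the edges with both ends in $S$. It is zero inside every $h$-region. Let $\bar x$ be the restriction of $x$ to the edges with both ends in $S$, minus $f$, and put $\Delta=c(\bar x)$.

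The edge between the ends of a path costs at most the cost of the path plus the diameters of the regions that it visits. This proves (ii).

*The inside pairs.* A path uses at most two edges at each contracted node, so $f(\delta(Q))\le\varphi$ for every cluster $Q$. Hence $x(\delta(Q))\le\bar x(\delta(Q))+2\varphi$. Put

$$L_t=\sum_Qy^t_Q\,\bar x(\delta(Q)).$$

By (3), $\sum_tL_t\le\Delta$.

Fix a stage $t$. For each component $A$ in $S$, let $Q_A$ minimize $x(\delta(Q))$ among the clusters that charged $A$ in stage $t$. Define $x^t$ by keeping $x$ on the edges inside the $t$-regions, and adding $x(\delta(Q_A))$ to every edge of $A$, for each $A$.

Suppose that $U$ separates a pair $i$ that lies in $A$. Then some edge of $A$ crosses $U$, and $U\cap Q_A$ also separates the pair. Since $Q_A$ lies in a $t$-region,

$$x^t(\delta(U))\ge x\big(\delta(U)\cap E[Q_A]\big)+x(\delta(Q_A))\ge x(\delta(U\cap Q_A))\ge r_i,$$

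where $E[Q_A]$ is the set of edges inside $Q_A$. So $x^t$ is feasible for the pairs in $S$.

The additions on the components cost at most $\sum_Qy^t_Q\,x(\delta(Q))\le L_t+2\varphi\sigma$. The clusters of later stages are unions of $t$-regions. So by (3), the part of $\bar x$ between different $t$-regions costs at least $\sum_{s>t}L_s$, and this part is absent from $x^t$. Therefore

$$\mathsf{lp}(S)\le c(x^t)\le\Delta+L_t-\sum_{s>t}L_s+2\varphi\sigma.$$

Finally,

$$\sum_{t=1}^h2^{t-1}\Big(L_t-\sum_{s>t}L_s\Big)=\sum_{s=1}^hL_s\le\Delta.$$

Hence for some $t$, the expression in parentheses is at most $\Delta/(2^h-1)\le2\varepsilon\Delta$. This proves (i). □

We now construct the trees. Let $x$ be an optimal solution to (1) on the terminals, and contract every component. Put two components in the same *class* if their connectivity under $x$ in the contracted graph is at least $\varphi$.

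The vector $x/\varphi$ is feasible for the Steiner forest relaxation that asks to connect each class. So the primal-dual algorithm finds a forest $F'$ in the contracted graph that connects each class and costs at most $2\,\mathsf{lp}/\varphi$. Let $T_1,\dots,T_g$ be the trees of $F\cup F'$. Their total cost is as claimed. Each is a union of classes, so $\sum_j\mathsf{lp}_j$ is at most the sum of $\mathsf{lp}(S)$ over all classes $S$.

To bound this sum, take a Gomory–Hu tree of the contracted graph [Gomory and Hu 1961]. Contracting its edges of value at least $\varphi$ gives a tree whose nodes are the classes. Root this tree. For each class, the union of the classes in its subtree has a cut of value less than $\varphi$.

Remove the classes one at a time by Lemma 4.1, children before parents. By (iii), the cuts of the remaining subtrees never increase, so the lemma applies at each step. By (ii), the values $\Delta$ sum to at most $\mathsf{lp}+(h+\frac12)\varphi\,c(F)$. Summing (i) now gives

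$$\sum_S\mathsf{lp}(S)\le(1+2\varepsilon)\,\mathsf{lp}+O(h\varphi)\,\mathsf{sf}.$$

This completes the proof of Lemma 2.3. □

## 5. THE PRIZE-COLLECTING PROBLEM

### 5.1. Proof of Corollary 1.3

For $\gamma\in[0,1]^K$, let $\hat\pi(\gamma)=\int_0^1\pi(\{i:\gamma_i>\alpha\})\,d\alpha$. This is the extension of Lovász [1983]. It is convex, and its values and subgradients can be computed with the oracle. So the ellipsoid method solves the relaxation

$$\min\{c(x)+\hat\pi(\gamma)\mid x\ge0,\ \gamma\in[0,1]^K,\ \lambda_x(u_i,v_i)\ge(1-\gamma_i)r_i\ \ \forall i\}.$$

Let $(x,\gamma)$ be an optimal solution. Let $\rho=1+O(r^{-1/3}\log r)$ be the ratio of Corollary 1.2, which is valid for every subset of the pairs. Put $\beta=1-e^{-1/\rho}$, and choose $\alpha$ uniformly from $[0,\beta]$.

The vector $x/(1-\alpha)$ is feasible for the pairs with $\gamma_i\le\alpha$, so we can satisfy them at cost at most $\rho\,c(x)/(1-\alpha)$. The expectation of this bound is $c(x)/\beta$, and the expected penalty is at most $\hat\pi(\gamma)/\beta$. At most $k+1$ different sets of pairs arise, and we try them all. By concavity of $t\mapsto 1-e^{-t}$, we have $1/\beta\le\rho\,e/(e-1)$. This proves the first statement.

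For the second statement, minimize $c(x)+\sum_i\pi_i(r_i-\ell_i)$ subject to $x\ge0$, $0\le\ell_i\le r_i$, and $\lambda_x(u_i,v_i)\ge\ell_i$. Let $s=r^{3/4}$. Abandon every pair with $\ell_i<s$. This raises its penalty by a factor of at most $1/(1-r^{-1/4})$.

Give every other pair the requirement $\lceil\ell_i\rceil$, for which $(1+1/s)x$ is feasible. Corollary 1.2 meets these requirements at cost $(1+O(s^{-1/3}\log s))\,c(x)$. □

### 5.2. Proof of Theorem 1.4

Fix a large integer $d\ge3$ and a small rational $\eta>0$. For $0\le j\le d$, put

$$q_j=(1-1/d)^j,\qquad f_j=r_0(d-1)^{d-j}.$$

*The graph.* Let $\Gamma_d$ be a unit-cost edge from a source to a sink. For $j=d,\dots,1$, form $\Gamma_{j-1}$ from $d$ parallel *branches of level $j$*, each consisting of two copies of $\Gamma_j$ in series.

The midpoint of such a branch and the source of its copy of $\Gamma_{j-1}$ form a pair of level $j$, with requirement $2f_j$. The source and sink of $\Gamma_0$ form a pair of level 0, with requirement $f_0$.

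Take $N$ copies of $\Gamma_0$ and identify their sources. The demand graph is connected. Let $K_j$ be the set of pairs of level $j$, and let $g$ be the number of pairs in one copy, so that $k=gN$. Put $c_0=f_02^d$.

We claim that a network that satisfies a fraction $\theta$ of $K_j$ costs at least $\theta Nc_0/q_j$. For $j\ge1$, each half of a branch of level $j$ has length $2^{d-j}$. The $2^{d-j}$ distance layers around its midpoint are disjoint cuts inside the branch, and each separates its pair. So a satisfied pair forces cost $f_j2^{d-j+1}$ in its branch. The $Nd(2d)^{j-1}$ branches of level $j$ are edge-disjoint, and these amounts sum to $Nc_0/q_j$. For $j=0$, use the $2^d$ layers between the source and the sink.

*A hidden network.* The $N$ copies of $\Gamma_0$ are *active*. In every active copy of $\Gamma_{j-1}$, choose $d-1$ of the branches uniformly and independently. Declare these branches, their pairs, and their copies of $\Gamma_j$ active. All pairs of level 0 are active too. Let $A$ be the set of active pairs. A pair of level $j$ is active with probability $q_j$.

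Buy $r_0$ copies of every active edge. This costs $Nc_0$, and every active copy of $\Gamma_j$ carries a flow of value $f_j$. Every active pair is satisfied: its midpoint sends $f_j$ units back to the source, and $f_j$ more through the sink and another active branch.

*Two penalty functions.* Take $N$ so that $a=\eta N$ is an integer. Put $b_j=(1-q_j+\eta)a$, $W_0=Nc_0$, and $W_j=Nc_0(1/q_j-1/q_{j-1})$ for $j\ge1$. Writing $U_j=U\cap K_j$, define

$$\pi(U)=\sum_j\frac{W_j}a\min\{a,|U_j|\},\qquad
\pi_A(U)=\sum_j\frac{W_j}a\min\big\{a,\ |U_j\cap A|+\min\{|U_j\setminus A|,b_j\}\big\}.$$

Both functions are monotone and submodular.

Under $\pi$, every network has value at least $(1-\eta)Nc_0/q_d$. Indeed, let $j$ be the largest level with fewer than $a$ unsatisfied pairs. Since $|K_j|\ge N$, the network costs at least $(1-\eta)Nc_0/q_j$. The larger levels pay the penalty $Nc_0(1/q_d-1/q_j)$. If there is no such $j$, the penalty alone is $Nc_0/q_d$.

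Under $\pi_A$, we use $\sum_jW_j=Nc_0/q_d$ and $\sum_jq_jW_j=2Nc_0$. The hidden network has value at most

$$Nc_0+\sum_j(1-q_j+\eta)W_j=Nc_0\,\frac{1+\eta-q_d}{q_d}.$$

*The functions are hard to distinguish.* Fix a set $U$, and for each $j$ fix $U'_j\subseteq U_j$ of size $\min\{a,|U_j|\}$. If $|U'_j\setminus A|\le b_j$ for all $j$, then $\pi_A(U)=\pi(U)$.

The variable $|U'_j\setminus A|$ has mean at most $(1-q_j)a$. It is a sum of independent contributions from the $N$ copies, whose squared ranges sum to at most $ga$. By Hoeffding's inequality,

$$\Pr[\pi_A(U)\ne\pi(U)]\le(d+1)\exp(-2\eta^3N/g).$$

Fix the random bits of an algorithm that makes $2^{o(k)}$ queries, and run it on $\pi$. For large $N$, with probability at least $1-\eta$ over $A$, the two functions agree on all its queries and on the set of pairs that it leaves unsatisfied. In that event, the algorithm returns the same network for $\pi_A$, with the same value.

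Averaging over the random bits, there is a set $A$ for which the expected ratio on $\pi_A$ is at least $(1-\eta)^2/(1+\eta-q_d)$. As $d\to\infty$ and $\eta\to0$, this tends to $e/(e-1)$. □
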